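# On the rigidity of bounded Generalized Survey Propagation solutions in the Edwards-Anderson spin glass model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Generalized Survey Propagation (GSP), in the plaquette approximation, can describe more than one state of a given Edwards-Anderson sample. We consider finite hypercubic lattices of dimension $d\ge2$ with sides of at least four sites, non-zero couplings, arbitrary fields, positive temperature and any Parisi parameter. We prove that in every solution by compactly supported probability measures, the rod-to-vertex surveys are point masses located at a fixed point of Generalized Belief Propagation. For almost all couplings and fields, all the surveys are point masses. On an open two-dimensional lattice with the gauge fixed, compactness is automatic. The results also cover the weaker single-instance equations of the replica cluster variational method, for which solutions by signed measures are not excluded.

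## I. Introduction

At low temperature an approximate free energy of a frustrated system can have many stationary points. One-step replica symmetry breaking (1RSB) regards these points, with free energies $F_k$, as the configurations of a new model with partition function

$$\Xi(y)=\sum_k e^{-\beta yF_k}. \tag{1}$$

In the Bethe approximation this leads to Survey Propagation (SP) [1,2]. Each message is replaced by a probability distribution, its survey, and the messages that meet in an update are independent up to a reweighting. The scheme is useful because it has solutions other than point masses. For example, in the zero-field $\pm J$ model on a $d$-dimensional torus, symmetric homogeneous surveys at $y=1$ obey the reconstruction equation of a regular tree. That equation has a non-trivial solution when $(2d-1)\tanh^2\beta J>1$ [3].

The short loops of a lattice are better treated by the Kikuchi approximation and Generalized Belief Propagation (GBP) [4,5]. On the two-dimensional Edwards-Anderson (EA) model, GBP is found numerically to have multiple fixed points, which are related to metastable states [6]. Two extensions of SP to the plaquette approximation have been proposed. Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi applied the cluster variational method (CVM) to the replicated system [7]. Del Ferraro, Wang, Zhou and Aurell made a second Kikuchi approximation in (1), and reduced the result to GSP by letting each survey depend on one message only [8].

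It is known that positivity is delicate in the disorder-averaged equations. By linearizing them at the transition, Rizzo et al. found that their solutions are not positive. They traced this to correlations between messages leaving the same region [7], and later population dynamics schemes store such messages together [9,10]. For a single instance, in contrast, it was conjectured in [8] that positivity need not be given up. It was also checked there that both sides of the GSP equations depend on the same variables. Whether the equations have any solution besides the GBP fixed points does not seem to have been asked.

We show that, for non-zero couplings, no solution by bounded probability measures has fluctuating magnetizations. On an open square lattice, in the gauge of [8], no solution by probability measures does. In these settings the positive spin glass solutions envisaged by the conjecture do not exist. The argument is non-perturbative and uses neither a disorder average nor any symmetry. It applies in every dimension $d\ge 2$, and also to any finite number of steps of replica symmetry breaking.

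The obstruction appears when a plaquette is cut open at a corner. The equations then force two functions of the same independent messages to vary independently at their extremes. This resembles the Darmois-Skitovich theorem [12], by which a variable that enters two independent linear forms must be Gaussian or constant. Here the functions are non-linear and the effective couplings can change sign, so we work directly with supports.

Section II fixes the model and the GBP equations, and Section III states the results. Section IV analyzes a single rod. Section V extends the analysis to the lattice and compares GSP with the unreduced equations. Section VI discusses the limits of the results. Two appendices relate our definition of a solution to [7,8] and prove boundedness.

## II. The Edwards-Anderson model and generalized belief propagation

Let $\Lambda$ be a Cartesian product of $d\ge2$ paths or cycles, each with at least four vertices. The Hamiltonian is
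$$H=-\sum_{a=ij}J_a\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad \sigma_i=\pm1 .$$
We assume throughout that **every $J_a$ is non-zero**, and we absorb $\beta\in(0,\infty)$ into $J$ and $h$. The regions $R$ are all elementary plaquettes, all rods (edges) and all vertices. Their counting numbers are defined by $\sum_{R'\supseteq R}\kappa_{R'}=1$.

### A. Messages as matrices

Up to a positive factor, a positive $2\times2$ matrix has the form
$$[p,r,U](\sigma,\sigma')=e^{p\sigma+r\sigma'+U\sigma\sigma'}.$$
We call $p,r$ its fields and $U$ its coupling. Matrix identities are understood up to positive factors. The entrywise product $\odot$ adds the triples. Put $D_x=\mathrm{diag}(e^x,e^{-x})$ and $\lambda_\pm[p,r,U]=r\pm U$.

The matrix $T=[p,r,U]$ turns a field $x$ on its column spin into the field

$$T\cdot x=p+\frac12\log\frac{\cosh(x+r+U)}{\cosh(x+r-U)} \tag{2}$$

on its row spin. For $U=0$ this is constant. Otherwise it is strictly monotone in $x$, in the direction of the sign of $U$, and $|T\cdot x-p|<|U|$.

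For $A=[p',r',X]$, summing over the middle spin gives $AD_xT^{\top}=[s,t,\tau]$, where

$$t\pm\tau=T\cdot(x+\lambda_\pm(A)),\qquad s\pm\tau=A\cdot(x+\lambda_\pm(T)),\qquad s+t=(A\odot T)\cdot x. \tag{3}$$

Iterating (3) gives the following rule.

**(C)** The sign of the coupling of a chain $A_1D_{x_1}A_2\cdots A_n$, $n\ge2$, is the product of the signs of the $n$ couplings. If it is non-zero, the coupling is strictly smaller in modulus than each of them.

### B. The GBP equations

A rod $a$ sends a field $u_{a\to j}$ to each of its ends, and a plaquette $\alpha$ sends a matrix $T_{\alpha\to a}$, with coupling $U_{\alpha\to a}$, to each of its rods. Define
$$A^\alpha_a=[0,0,J_a]\odot\bigodot_{\gamma\supset a,\ \gamma\ne\alpha}T_{\gamma\to a},\qquad x_{i\setminus R}=h_i+\sum_{b\ni i,\ b\not\subseteq R}u_{b\to i}.$$
The coupling of $A_a^\alpha$ is the *cavity coupling* $X_a^\alpha$. The *full coupling* $Y_a=X^\alpha_a+U_{\alpha\to a}$ does not depend on $\alpha$. We drop the superscript $\alpha$ when it is clear.

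Label the vertices of $\alpha$ cyclically as $j,i,l,k$, and its rods as $a=ji$, $b=il$, $e=lk$, $c=kj$. The parent-to-child GBP equations [5,8] are

$$u_{a\to j}=(A_a\odot T_{\alpha\to a})\cdot x_{i\setminus a}, \tag{4}$$

$$D_{u_{b\to i}}\,T_{\alpha\to a}\,D_{u_{c\to j}}=A_b\,D_{x_{l\setminus\alpha}}\,A_e\,D_{x_{k\setminus\alpha}}\,A_c , \tag{5}$$

for all such labelings. Matrices are transposed where needed, so that adjacent indices refer to the same spin.

The plaquette belief
$$P_\alpha\propto\prod_{a\subset\alpha}A_a\prod_{i\in\alpha}e^{x_{i\setminus\alpha}\sigma_i}$$
is an Ising model on four spins. Its couplings are the cavity couplings, and we denote its total fields by $z_j,z_i,z_l,z_k$. Let $K(\sigma_i,\sigma_j)$ be the partition function of the spins $l,k$, with couplings $X_b,X_e,X_c$ and fields $z_l,z_k$. Taking the determinant of $K$ shows that the coupling $U$ of the right side of (5) satisfies

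$$\sinh2U=4\sinh2X_b\,\sinh2X_e\,\sinh2X_c\;e^{-V},\qquad V=\tfrac12\sum_{\sigma_i,\sigma_j}\log K(\sigma_i,\sigma_j). \tag{6}$$

The function $V$ is strictly convex and even in $(z_l,z_k)$.

## III. Survey equations and results

**Definition.** A *survey solution* is a family of probability measures $q_{a\to j}$ on $\mathbb R$ and $Q_{\alpha\to a}$ on $\mathbb R^3$ with the following property. In every instance of (4) and (5), if each side is evaluated on independent messages with these laws, then the laws of the two sides have the same null sets. The solution is *bounded* if all the measures have compact support.

Reweighting by a positive factor such as $Z^y$ does not change null sets. Every solution by probability measures of the GSP equations [8], or of the single-instance replica CVM equations [7], is therefore a survey solution, whatever the value of $y$. Appendix A gives the details.

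**Theorem 1.** *In every bounded survey solution, $q_{a\to j}=\delta_{u^*_{a\to j}}$ for all $a$ and $j$, where the $u^*_{a\to j}$ are the rod-to-vertex messages of a GBP fixed point.*

The magnetizations $m_j=\tanh(h_j+\sum_a u_{a\to j})$ thus do not fluctuate, and the overlaps within and between states coincide.

**Theorem 2.** *In a bounded survey solution the $Q_{\alpha\to a}$ are also point masses, so that the solution is a GBP fixed point, in each of the following cases:*

*(a) $(J,h)$ lies outside a set of Lebesgue measure zero that depends only on $\Lambda$;*

*(b) $d=2$, and no $Q_{\alpha\to a}$ is concentrated on the plane $U=-J_a$.*

Case (b) allows $h=0$, about which (a) says nothing.

**Corollary 3.** *Let $\Lambda$ be an open two-dimensional rectangle. Every solution by probability measures of the gauge-fixed GSP equations is bounded. Theorems 1 and 2 therefore apply to all such solutions.*

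## IV. Consistency conditions on a single rod

Fix a bounded survey solution. Let $S_{a\to j}$ and $S_{\alpha\to a}$ be the supports, and let $w_{a\to j}$ be the diameter of $S_{a\to j}$. We call a message *rigid* if its support is a point. We use only one consequence of the definition:

> When the messages vary independently over their supports, the two sides of (4) have the same range, and so do the two sides of (5).

The sign $\equiv$ denotes equality over the whole range.

### A. Cutting a plaquette at a corner

Fix a plaquette $\alpha$, a rod $a=ji$ of it, and the end $j$. Matrices on $a$ have row spin $j$. Let $\mathcal A$, $I$ and $\mathcal T$ be the ranges of $A^\alpha_a$, $x_{i\setminus a}$ and $T_{\alpha\to a}$. A *configuration* is a triple
$$(A,x,T)\in\mathcal A\times I\times\mathcal T,\qquad A=[p',r',X],\quad T=[p,r,U].$$
With $L=AD_xT^\top=[s,t,\tau]$, define $g=s+t$ and $f_\pm=t\pm\tau$. By (3),

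$$f_\pm=T\cdot(x+\lambda_\pm(A)),\qquad g-f_\pm=A\cdot(x+\lambda_\mp(T)). \tag{7}$$

The difference $f_+-f_-$ has the sign of $UX$. By (4), the range of $g$ is $S_{a\to j}$.

**Lemma 4.** *Suppose a configuration maximizes or minimizes $f_+$ or $f_-$. Then $g$ takes every value in $S_{a\to j}$ on the configurations with the same $(f_+,f_-)$.*

*Proof.* Let $\mathcal M\subset\mathbb R^3$ be the range of the transfer matrix around the plaquette,

$$M=A_aD_{x_{i\setminus\alpha}}A_bD_{x_{l\setminus\alpha}}A_eD_{x_{k\setminus\alpha}}A_c. \tag{8}$$

Applying (5) for the rod $a$ to the last five factors gives $\mathcal M=\{LD_u:\ u\in S_{c\to j}\}$, where $L$ runs over all configurations. Applying (5) for the rod $c$ to the first five factors shows that $\mathcal M=\{D_vN:\ v\in S_{a\to j},\ N\in\mathcal N\}$ for some set $\mathcal N$. So $\mathcal M$ is a union of translates of $S_{a\to j}\times\{0\}\times\{0\}$.

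Let $[s_0,t_0,\tau_0]$ come from a maximizer of $f_+$ or $f_-$. Then $t_0$ is the largest value of $t$ among configurations with $\tau=\tau_0$. Put $\bar u=\max S_{c\to j}$ and
$$B=\{s:\ [s,t_0+\bar u,\tau_0]\in\mathcal M\}.$$
By the first description of $\mathcal M$, $B$ is exactly the set of values of $s$ on configurations with $(t,\tau)=(t_0,\tau_0)$. Hence $B+t_0$ is the set of their values of $g$, and it lies in $S_{a\to j}$. By the second description it contains a translate of $S_{a\to j}$. A non-empty compact set contains no translate of itself other than itself, so $B+t_0=S_{a\to j}$. For minimizers use $\min S_{c\to j}$. ∎

If $\mathcal A$ and $\mathcal T$ were single points with $U\neq0$, then $f_+$ would determine $x$, and $g$ would have to be constant. The rest of this section shows that fluctuations of $A$ and $T$ cannot compensate.

### B. Extremal configurations

Call two distinct elements of $\mathcal T$ *$j$-comparable* if their difference satisfies
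$$|\Delta p|\ge\max(|\Delta r|,|\Delta U|).$$
Call them *$i$-comparable* if the same holds with $p$ and $r$ exchanged. A *$j$-pivot* is an element of $\mathcal T$ that is $j$-comparable with no other element, and an $i$-pivot is defined likewise.

**Lemma 5.** *Replacing $T$ by a $j$-comparable element moves each of $g,f_+,f_-$ strictly in the direction of $\Delta p$.*

*Proof.* Along the segment between the two triples, each function has derivative
$$\Delta p+\tfrac12\theta_1(\Delta r+\Delta U)-\tfrac12\theta_2(\Delta r-\Delta U),$$
where $\theta_1,\theta_2\in(-1,1)$ are hyperbolic tangents. Now use $\frac12|\Delta r+\Delta U|+\frac12|\Delta r-\Delta U|=\max(|\Delta r|,|\Delta U|)$. ∎

For $\epsilon=\pm$, call the minimizers and maximizers of $g-f_\epsilon$ *tight*. By Lemma 4, $\min(g-f_\epsilon)=\min g-\max f_\epsilon$. The minimizers of $g-f_\epsilon$ are therefore exactly the configurations that both minimize $g$ and maximize $f_\epsilon$. The reverse statement holds for maximizers.

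By Lemma 5, the matrix $T$ of a tight configuration is a $j$-pivot. Applying the same argument at the other end of the rod shows that $\mathcal T$ also has an $i$-pivot.

**Lemma 6.** *Suppose that $I$ has at least two points and that $U\not\equiv0$. Then:*

*(i) in a tight configuration, $X\ne0$ and $UX\le0$;*

*(ii) an element of $\mathcal T$ at which $\lambda_-$ is minimal or maximal is determined by its $(r,U)$;*

*(iii) $\max f_+<\max f_-$ and $\min f_+<\min f_-$.*

*Proof.* By the hypotheses, $f_\epsilon(A,\cdot,\cdot)$ is non-constant for every $A$.

(i) Consider a minimizer of $g-f_\epsilon$; maximizers are symmetric. If $X=0$, then by (7) every configuration with the same $A$ is a minimizer. All of them maximize $f_\epsilon$, which is impossible. So $X\neq0$, and $x$ is an endpoint of $I$. Moving $x$ to the other endpoint increases $g-f_\epsilon$. If $UX>0$ it would also increase $f_\epsilon$, which is already maximal.

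(ii) Let $(A_0,x_0,T_0)$ minimize and $(A_1,x_1,T_1)$ maximize $g-f_+$. By (7) and (i), $\lambda_-(T_0)$ and $\lambda_-(T_1)$ are extreme values of $\lambda_-$ on $\mathcal T$. Replacing $T_n$ by any $T$ with the same $\lambda_-$ preserves $g-f_+$. The configuration stays tight, so $f_+$ is preserved as well. At these values of $\lambda_-$, the pair $(r,U)$ therefore determines $p$.

If $X_0X_1>0$, the two values are the minimum and the maximum of $\lambda_-$, and (ii) follows. If $X_0X_1<0$ they coincide, so we may take $T_1=T_0$. Then (i) forces $U_0=0$, and hence $\max f_+=p_0=\min f_+$. This is impossible.

(iii) At $(A_0,x_0,T_0)$ we have $f_+\le f_-$ by (i). So $\max f_+\le\max f_-$. Suppose equality holds. Then $f_+=f_-$ in this configuration, so $U_0=0$, and the configuration also minimizes $g-f_-$.

By (7), $T_0$ then minimizes both of $\lambda_\pm$ on $\mathcal T$, or maximizes both. For any other $T\in\mathcal T$ this gives $|\Delta r|\ge|\Delta U|$. Since $T_0$ is a $j$-pivot, we also have $|\Delta p|<|\Delta r|$. Thus $T_0$ is $i$-comparable with every other element. An $i$-pivot exists, so $\mathcal T=\{T_0\}$, contrary to $U\not\equiv0$.

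For the minima, argue in the same way from a maximizer of $g-f_-$. ∎

### C. Comparing the two ends of a rod

The next lemma shows that fluctuations of $T$ which satisfy Lemma 4 at one end produce larger fluctuations at the other.

**Lemma 7.** *Suppose that:*

*(a) $U$ has one and the same non-zero sign in all maximizers of $f_-$;*

*(b) the lexicographic maximum and minimum of $(\lambda_-,\lambda_+)$ on $\mathcal A$ are each attained at only one point.*

*Then $w_{a\to j}=0$ or $w_{a\to j}<w_{a\to i}$.*

*Proof.* Let $w=w_{a\to j}>0$. Among the maximizers of $f_-$, consider those with the largest $f_+$. If the sign in (a) is positive, (7) shows that they all have $x=\max I$ and a lexicographically maximal $A$. If it is negative, the same holds with minima. By (b) they all have the same $(A,x)$.

By Lemma 4, two of them, with matrices $T$ and $T'$, satisfy $g'-g=w$. They have the same $(t,\tau)$, so after rescaling $T'$ we have exactly
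$$L'(\sigma,\sigma')=e^{w\sigma}L(\sigma,\sigma').$$

Fix $\sigma'$ and put $\rho(\sigma_i)=T'(\sigma',\sigma_i)/T(\sigma',\sigma_i)$. The last identity says that $e^{w\sigma}$ is the average of $\rho$ with weights proportional to
$$\exp[(x+r+r'+U\sigma'+X\sigma)\sigma_i].$$
The averages for $\sigma=\pm1$ differ, and all the weights are positive. Hence $X\ne0$ and
$$\rho(\operatorname{sgn}X)>e^{w},\qquad \rho(-\operatorname{sgn}X)<e^{-w}.$$

This holds for both values of $\sigma'$. By (4), $2u_{a\to i}$ is the logarithm of the ratio of positive linear combinations of the two columns of $T$. Replacing $T$ by $T'$ therefore changes $u_{a\to i}$ by more than $w$. ∎

**Proposition 8.** *Let $a=ji$ be a rod such that neither $x_{i\setminus a}$ nor $x_{j\setminus a}$ is constant, and $U_{\gamma\to a}\not\equiv0$ for every plaquette $\gamma\supset a$. Then $u_{a\to i}$ and $u_{a\to j}$ are rigid.*

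*Proof.* Name the ends so that $w_{a\to j}\ge w_{a\to i}$, and choose any $\alpha\supset a$. It suffices to verify the hypotheses of Lemma 7.

For (a), let $(A_1,x_1,T_1)$ minimize $f_+$. By Lemma 6(iii),
$$T_1\cdot(x_1+\lambda_+(A_1))<T_1\cdot(x_1+\lambda_-(A))\qquad\text{for all }A\in\mathcal A.$$
So $U_1\neq0$, and $U_1(\lambda_-(A)-\lambda_+(A_1))>0$ for all $A$. Any configuration with $UU_1\le0$ then satisfies
$$f_-(A,x,T)\le f_+(A_1,x,T)\le\max f_+<\max f_- .$$
Hence $U$ has the sign of $U_1$ in every maximizer of $f_-$.

For (b), note that $\mathcal A$ is a translate of the Minkowski sum of the sets $S_{\gamma\to a}$, $\gamma\ne\alpha$. At a lexicographic extreme of the sum, every summand is lexicographically extreme. This fixes the $(r,U)$ of each summand, and Lemma 6(ii), applied to $\gamma$, fixes its $p$. ∎

## V. Rigidity on the lattice

### A. Rods that transmit nothing

Call a rod *dead* if $Y_a\equiv0$. Although $J_a\neq0$, such a cancellation cannot be excluded in advance.

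**Lemma 9.** *All rod-to-vertex messages into either end of a dead rod are rigid.*

*Proof.* Let $a=ji$ be dead. Then all the $U_{\gamma\to a}$ are constant. Since $J_a\ne0$, one of them, $U_{\alpha\to a}$, is non-zero. In this plaquette $X_a\equiv-U_{\alpha\to a}$.

By (5) and (C), each of $X_b,X_e,X_c$ has constant sign and modulus larger than $|X_a|$. Using (C) again, for each $n\in\{b,e,c\}$ the coupling $U_{\alpha\to n}$ has constant non-zero sign and modulus smaller than $|X_a|$. So $Y_n$ also has constant non-zero sign.

Apply Lemma 4 at either end of such a rod $n$. All maximizers of $f_-$ have the same $x$, and they include a maximizer and a minimizer of $g$. But $g$ is strictly monotone in $x$, always in the same direction. Hence $I$ is a point.

Thus all the rod-to-vertex messages that enter (4) for the rods $b,e,c$ are rigid. These include $u_{b\to l}$, and all messages into $i$ except possibly $u_{b\to i}$.

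Finally apply Lemma 7 to the rod $b$ and its end $i$. Hypothesis (a) holds. Two elements of $\mathcal A$ with equal $\lambda_\pm$ can differ only in their field on $i$. They would then give different values of $u_{b\to l}$, because $Y_b\neq0$. So (b) holds as well. Since $w_{b\to l}=0$, we get $w_{b\to i}=0$. The argument at $j$ is the same. ∎

### B. Proof of Theorem 1

We use a standard fact [13]. In a finite connected graph of minimum degree at least two that is not a cycle, every directed edge can be reached from every other by a non-backtracking walk.

Suppose some $u_{b\to i}$ is not rigid. By Lemma 9 no rod at $i$ is dead. By (4), the message $u_{a\to j}$ is then non-rigid for every rod $a=ij$ other than $b$. Following non-backtracking walks, we find that no rod-to-vertex message is rigid and no rod is dead.

Each $S_{a\to j}$ now has at least as many points as the range of $x_{i\setminus a}$. If $i$ has degree at least three, this range has at least three points. If $i$ has degree two, its neighbours have degree three, and one more step gives the same bound.

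In (5), at least one of $l,k$ lies on a rod outside $\alpha$. Its field can therefore take three values while everything else is fixed. By (6) and strict convexity, no $U_{\alpha\to a}$ is a non-zero constant.

Since $J_a\ne0$, it follows that no cavity coupling vanishes identically. By (C), no $U_{\alpha\to a}$ vanishes identically either. Proposition 8 now applies to every rod and gives a contradiction. So all rod-to-vertex messages take fixed values $u^*$.

It remains to find a GBP fixed point. Normalize matrices to have entry sum one, and let $C_{\alpha\to a}$ be the convex hull of $S_{\alpha\to a}$ in the space of matrices. With $u^*$ fixed, (4) is a homogeneous linear condition on each incoming matrix, so it holds on these hulls. Equation (5), solved for $T_{\alpha\to a}$, is multilinear up to normalization. It therefore defines a continuous map of $\prod C_{\alpha\to a}$ into itself. Brouwer's theorem gives the required fixed point. ∎

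### C. Proof of Theorem 2

By the proof of Lemma 4, the two fields of the matrix (8) always sum to $u^*_{a\to j}+u^*_{c\to j}$. The magnetizations of $P_\alpha$ are therefore the same for all incoming matrices in the supports. By multilinearity this remains true on the hulls.

**Lemma 10.** *Suppose $A_a^\alpha$ is not constant. For all $A_b,A_e,A_c$ built from matrices in the hulls, either $X_bX_eX_c=0$ or $z_l=z_k=0$.*

*Proof.* Two values of $A_a$ give two different beliefs $P_\alpha$. They have the same magnetizations and the same conditional law of $(\sigma_l,\sigma_k)$ given $(\sigma_i,\sigma_j)$. Their marginals on $a$ thus differ by a non-zero multiple of $\sigma_i\sigma_j$. Equality of $m_l$ then gives
$$0=\sum_{\sigma_i,\sigma_j}\sigma_i\sigma_j\,\partial_{z_l}\log K=4\,\partial_{z_l}U,$$
and likewise $\partial_{z_k}U=0$. The claim follows from (6), since the only critical point of $V$ is the origin. ∎

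*Case (a).* If some $Q$ is not a point mass, then by (5) some $A^\alpha_a$ is not constant. By Lemma 10, the fixed point constructed above has a plaquette belief in which a coupling or a field vanishes. We show that this can happen only for a null set of $(J,h)$.

A fixed point determines a vector $\mu$ of magnetizations and nearest-neighbour correlations, of the same dimension as $(J,h)$. Each region belief is an Ising model. Its parameters $\theta_R(\mu)$ are obtained from its moments by a diffeomorphism [14]. In the sum $\sum_R\kappa_R\theta_R$, each message has total weight zero and each term of $H$ has weight one. Thus
$$(J,h)=\Psi(\mu):=\sum_R\kappa_R\,\theta_R(\mu),$$
where $\Psi$ is smooth on an open set. The vanishing of one component of $\theta_\alpha$ defines a hypersurface. The image under $\Psi$ of finitely many hypersurfaces has measure zero.

*Case (b).* Here no cavity coupling vanishes identically. Suppose some $Q$ is not a point mass. By (5), some message across an *interior* rod, meaning a rod shared by two plaquettes, is not rigid. A matrix product is injective in one factor when the others are invertible. So non-rigidity spreads through (5) along non-backtracking walks of the dual lattice, and reaches all messages across interior rods.

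Take a plaquette and choose its four cavity couplings non-zero. If it has two opposite interior rods, Lemma 10 shows that its four fields vanish, and hence so do its magnetizations. The only other plaquettes are the corners of an open rectangle. There three fields vanish. The fourth spin has zero magnetization by the previous case, so its field vanishes too.

Thus all $m_i=0$. By strict convexity, an Ising model with zero magnetizations has zero fields. So all plaquette fields vanish identically, and (5) gives
$$\tanh U=\tanh X_b\tanh X_e\tanh X_c.$$
Writing $|\tanh X_n|=e^{-\eta_n}$, we find
$$\sum_n\Big|\frac{\partial U}{\partial X_n}\Big|=\frac{\sinh\eta_b+\sinh\eta_e+\sinh\eta_c}{\sinh(\eta_b+\eta_e+\eta_c)}<1 .$$
The sum is also less than one when some $X_n=0$. On a compact box it is therefore bounded by a constant below one. The largest diameter of the ranges of the $U_{\alpha\to a}$ must then be zero. So every $P_\alpha$ is constant, although some $A^\alpha_a$ is not. This is a contradiction. ∎

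### D. Comparison with the unreduced equations

Before the SP ansatz is made in [8], a second-level message may depend on all the first-level messages that enter, or lie inside, the receiving region. The second-level belief of $R$ is the product of $Z_R^y$, the GBP constraints inside $R$, and the incoming second-level messages. Here $Z_R$ is the first-level partition function of the region, and $e^{-F}=\prod_RZ_R^{\kappa_R}$. We read the constraints as indicator functions, as is appropriate for the sum (1). These equations can carry several states.

**Proposition 11.** *On an open rectangle, let $E$ be a finite non-empty set of gauge-fixed GBP fixed points. Suppose no two of them agree on all the rod-to-vertex messages into any one vertex. Then the unreduced equations have a non-negative solution whose beliefs are the marginals of the measure $\pi_k\propto e^{-yF_k}$ on $E$.*

*Proof.* Consider the linear map that sends the logarithms of the second-level messages to their incoming sums $v_R$. A vector $\kappa'$ annihilates its image exactly when $\sum_{R'\supseteq R}\kappa'_{R'}$ takes the same value at every parent and child. By connectedness this means $\kappa'\propto\kappa$. So the image is the hyperplane $\sum_R\kappa_Rv_R=0$.

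On a rectangle $\sum_R\kappa_R=1$. For each $k$, the vector $v_R=-yF_k-y\log Z_R(k)$ therefore lies in the image. Use a preimage to define the second-level messages on the restrictions of $k$, and set them to zero elsewhere. The hypothesis makes this unambiguous.

The belief of $R$ has weight $e^{-yF_k}$ on the restriction of $k$, and it vanishes elsewhere. For vertices and rods the vanishing is immediate. In a plaquette, the interior rods are connected through common vertices and so carry the same $k$. They fix all incoming first-level messages, which in turn fix the internal ones (Appendix A). The beliefs are thus the marginals of $\pi$, and they are consistent. ∎

## VI. Discussion

For non-zero couplings, bounded positive surveys in the plaquette approximation describe a single pattern of magnetizations. Proposition 11 indicates that the loss occurs at the SP ansatz. We end with three remarks on scope.

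First, signed surveys do not help in the formulation of [8]. There the rod and vertex beliefs are products of surveys times a positive factor, so non-negative beliefs force each survey to have one sign. In the replica CVM the beliefs are convolutions, and we do not exclude signed solutions with positive beliefs.

Second, we have not treated zero temperature. We have excluded unbounded surveys only on open rectangles with the gauge fixed.

Third, Lemma 4 rests on the product on the left of (5), which comes from the redundancy of the region graph. Survey equations on non-redundant region graphs [15] have no such product and are not affected. On the full plaquette region graph, a bounded positive scheme with fluctuating magnetizations has to retain some dependence between messages.

## Appendix A: GSP and replica CVM solutions are survey solutions

The single-instance 1RSB equations of [7] equate the laws of the two sides of (4) and (5), after reweighting by positive factors. Their solutions by probability measures are therefore survey solutions.

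With $n$ steps of symmetry breaking, a survey is a probability measure on $(n-1)$-step surveys. Each side of an equation is formed by drawing independent arguments, applying the $(n-1)$-step operation and reweighting. Average each survey down to a single measure on fields. By induction on $n$, this averaging commutes with the operations up to equivalence of measures. The averages thus form a survey solution.

The rod-to-vertex GSP equation in Section V of [8] is again (4) with a reweighting. The plaquette-to-rod equation is stronger than (5). One draws the messages on the right of (5) independently, reweights by $Z_{\alpha\to a}^y$, and solves the gauge-fixed GBP equations inside $\alpha$. The law of $(T_{\alpha\to a},u_{b\to i},u_{c\to j})$ is required to be $Q_{\alpha\to a}\otimes q_{b\to i}\otimes q_{c\to j}$. Forming the left side of (5) from this triple gives our condition, provided the gauge-fixed solution satisfies (5) in full.

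To check this, recall the gauge of [8,11]. One orients the boundary of $\alpha$ and sets the field of each $T_{\alpha\to a}$ at the head of $a$ to zero. This condition replaces the corresponding component of (5).

Given the incoming messages, the full system has a solution in this gauge. At each corner $j$, choose $u_{a\to j}+u_{c\to j}$ to be the sum of the two fields of (8), and define the matrices $T$ by (5). Then (4) holds by (3). The one free parameter at each corner achieves the gauge.

The gauge-fixed system has no other solution. It determines explicitly the couplings, then the four rod-to-vertex messages that follow the orientation, and then all the matrices $T$. The other four messages solve a cyclic system of maps (2), and these maps are strict contractions.

## Appendix B: Boundedness on an open rectangle

We prove Corollary 3. By (5) and (C),
$$\|U_{\alpha\to a}\|_\infty\le|J_e|+\|U_{\gamma\to e}\|_\infty,$$
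where $e$ is opposite to $a$ in $\alpha$ and $\gamma$ is the other plaquette on $e$. The last term is absent at the boundary. Iterating along a row or column bounds all the couplings.

Fix a vertex $i$, and let $p_{\gamma b}$ be the field on $i$ in $T_{\gamma\to b}$. A sum of independent variables is bounded exactly when each term is. With bounded couplings, (4) and (5) give two equivalences:

1. The message $u_{b\to i}$ is bounded if and only if all the $p_{\gamma b}$ are.
2. Let $a$ and $b$ be the rods of $\alpha$ at $i$. Then $u_{b\to i}$ and $p_{\alpha a}$ are both bounded if and only if $p_{\gamma b}$ is. Here $\gamma$ is the other plaquette on $b$, and $p_{\gamma b}=0$ if there is none.

If one $p_{\gamma b}$ is bounded, so is $u_{b\to i}$. This follows from the second statement when $b$ lies in two plaquettes, and from the first otherwise. Then all the $p_{\gamma b}$ are bounded, and so is $p_{\alpha a}$ for each neighbouring rod $a$. Boundedness therefore spreads around $i$. The gauge sets at least one such field to zero at every vertex, so all the surveys are bounded. ∎
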